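# Finding the $e^{o(N^{1/8})}$ Most Probable Configurations Using Two MAP Computations in Sparse Models with Bounded Interactions and Gaussian Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The $M$ most probable configurations of a graphical model with $N$ variables can be found with $O(MN)$ MAP computations, or with $2M$ exact tables of max-marginals. We ask how much of this inference a typical model needs. We consider bounded-degree models with a fixed number of states, arbitrary bounded interactions, and independent random local fields, such as Gaussians of fixed variance. No decay of correlations is assumed.

We show that when $\log M=o(N^{1/8})$, two exact MAP computations on the original graph give the exact top $M$, in order, with probability tending to one. When $\log M=o(N^{1/4})$, the same is true of the MAP configuration together with one table of approximate max-marginals with relative error $o(1/\log^2(MN))$. In this larger range a single exact table determines the top $M$ even without access to the potentials, and for that statement the exponent $1/4$ is optimal.

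## 1 Introduction

Graph cuts [8], message passing [18] and search can often find the most probable (MAP) configuration of a model whose junction tree is far too large to build. Finding the $M$ most probable configurations (MPCs) is usually much more expensive. Lawler's method [9] solves $O(MN)$ constrained MAP problems, and Nilsson's faster version [11] needs a junction tree. The Best Max-Marginal First (BMMF) algorithm of Yanover and Weiss [19] works on any graph and calculates $2M$ tables of max-marginals (MMs). Later methods based on linear programming [7, 1] or search [6] also do more inference as $M$ grows.

Yanover and Weiss found that BMMF often returns exactly the right configurations when the MMs are only approximated by loopy belief propagation (BP). They suggested that error bounds on the MMs should lead to a provable approximation algorithm, but BMMF has no known guarantee with inexact tables [15]. The difficulty is that consecutive MPCs can be much closer in probability than any plausible error bound.

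In this paper we ask how many MPCs are already contained in the *first* table that BMMF calculates, and how much of that table is needed to extract them. As a motivating example, consider a spin glass on a large grid in a Gaussian random field. More generally, take any bounded-degree model with a fixed number of states, bounded interactions and independent Gaussian fields of fixed variance. With $L=\ln(MN)$, we obtain the exact, ordered top $M$ as follows.

| Inference used | Failure probability |
|---|---|
| two exact MAP computations (claim 3) | $O(L^4/\sqrt N)$ |
| the exact MAP and one table with error $\gamma$ in the logarithms (claim 4) | $O(L^4/N+\gamma L^2)$ |
| one exact table (claim 4) | $O(L^4/N)$ |

In contrast, when $\log M\gg N^{1/4}$ the exact table need not determine the top $M$ (claim 5). Unlike the guarantees of [9, 19], ours hold with high probability rather than for every model.

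The reason for these results is that the best configurations are combinations of a few connected changes to the MAP that do not touch one another. Such changes are known in physics as droplets [5]. Picco et al. [14] studied the lowest droplet numerically and heuristically. Rams et al. [16], the closest algorithmic work, store low-energy states as combinations of droplets found by a tensor-network heuristic. Our basic estimate is a local form of the isolation lemma [10, 3] and of its extension to several near-optimal solutions [17].

Our second MAP computation rewards Hamming distance from the first solution, as in [13, 2]. The new step is to clamp a sparse random set of variables as well, and to prove that one computation then exposes all the low-cost droplets at once.

## 2 Exact MPCs from two MAP computations

There are $N\ge2$ hidden variables with $q\ge2$ states each, indexed by the vertices of a graph $G$. After absorbing the observations, $\Pr(x)\propto e^{F(x)}$, where

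$$F(x)=\sum_C\psi_C(x_C)+\sum_i h_i(x(i)).\tag{1}$$

Each $C$ is a clique of $G$. The $\psi_C$ are fixed and may take the value $-\infty$. A *configuration* is an assignment with finite $F$, and we assume that one exists. The *fields* $h_i(a)$ are independent, with densities at most $\phi$, so almost surely there are no ties. We write $\mathbb P$ and $\mathbb E$ for the randomness of the fields and of the algorithm. Arithmetic is exact.

Let $m_k$ be the $k$th MPC and let $\mathsf{MM}(i,a)=\max_{x:x(i)=a}\Pr(x)$. Define

$$\mathsf{cost}(x)=F(m_1)-F(x),\qquad S_\varepsilon=\{x:\mathsf{cost}(x)<\varepsilon\},$$

$$\mathsf{gap}(i,a)=\min_{x:x(i)=a}\mathsf{cost}(x)=\ln\frac{\max_b\mathsf{MM}(i,b)}{\mathsf{MM}(i,a)}.$$

Our algorithms list the *window* $S_\varepsilon$ in order of cost. Throughout, $\varepsilon>0$ and

$$K=\phi qN\varepsilon .$$

A *literal* is a pair $u=(i,a)$. It is satisfied when $x(i)=a$, and its field is $h_u=h_i(a)$. A *local pair* consists of two distinct literals whose variables are equal or adjacent. The number of local pairs is

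$$\Lambda=N\binom q2+q^2\,|\mathrm{edges}(G)|.$$

A local pair $\{u,v\}$ divides the configurations into four *classes* $c\in\{0,1\}^2$, according to which of the two literals they satisfy. For a nonempty class, let $W(c)$ be the maximum of $F$ on it.

*Three-class lemma:* Fix a local pair $\{u,v\}$ and distinct nonempty classes $c_0,c_1,c_2$. Let $T\ge0$ be a function of the fields other than $h_u,h_v$ and of randomness independent of the fields. Then

$$\mathbb P\big(0\le W(c_0)-W(c_1)\le\varepsilon,\ \ 0\le W(c_0)-W(c_2)\le T\big)\le\phi^2\varepsilon\,\mathbb ET.$$

*Proof:* Condition on everything except $h_u,h_v$. Then $W(c)$ is a constant plus $\langle c,(h_u,h_v)\rangle$. Any three corners of the unit square span a triangle of area $1/2$, so the affine map from $(h_u,h_v)$ to the two differences has determinant $\pm1$. The differences therefore have joint density at most $\phi^2$, and the event is a rectangle of area $\varepsilon T$. □

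Call a configuration $z$ *incompatible* if, for some $x\in S_\varepsilon$, the restrictions of $m_1,x,z$ to some vertex or edge are all distinct. Otherwise call it *compatible*.

If $z$ is incompatible, some local pair puts $m_1,x,z$ in three different classes. To see this, choose a literal on that vertex or edge which distinguishes $m_1$ from $x$. On this literal $z$ agrees with exactly one of them, and a second literal on the same vertex or edge distinguishes $z$ from that one. There are at most $24$ ordered triples of classes, so the lemma with constant $T=\tau$ gives

$$\mathbb P(\text{some }z\in S_\tau\text{ is incompatible})\le24\Lambda\phi^2\varepsilon\tau.\tag{2}$$

Let $A$ be the set of variables at which some member of $S_\varepsilon$ differs from $m_1$. The *droplets* $D_1,\dots,D_r$ are the connected components of the subgraph induced by $A$. Write $\partial D_l$ for the set of neighbors of $D_l$ outside $D_l$.

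*Droplet lemma:* Suppose that every member of $S_\varepsilon$ is compatible. Then each $i\in A$ takes exactly one value $a_i\ne m_1(i)$ in $S_\varepsilon$. For $I\subseteq\{1,\dots,r\}$, let $m^I$ be obtained from $m_1$ by assigning these values on $\bigcup_{l\in I}D_l$, and put $e_l=\mathsf{cost}(m^{\{l\}})$. Then:

(a) On $D_l\cup\partial D_l$, every compatible configuration agrees either with $m_1$ or with $m^{\{l\}}$.

(b) $\mathsf{cost}(m^I)=\sum_{l\in I}e_l$, and $S_\varepsilon=\{m^I:\sum_{l\in I}e_l<\varepsilon\}$.

(c) $\mathsf{gap}(i,a_i)=e_l<\varepsilon$ for all $i\in D_l$.

*Proof:* For $i\in A$ choose $x^i\in S_\varepsilon$ with $a_i=x^i(i)\ne m_1(i)$. Let $z$ be compatible. Compatibility at the vertex $i$ gives $z(i)\in\{m_1(i),a_i\}$. In particular $a_i$ is unique.

On an edge $ij$ with $i\in A$, the configuration $z$ agrees with $m_1$ or with $x^i$. If $j\notin A$, both alternatives give $z(j)=m_1(j)$. If $j\in A$ and $z(j)\neq m_1(j)$, the second alternative holds and $z(i)=a_i$. Since $D_l$ is connected, (a) follows.

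By (a), every member of $S_\varepsilon$ has the form $m^I$. No clique meets two droplets, so costs add, which gives (b). Each $e_l$ is positive and occurs in some sum smaller than $\varepsilon$. Hence $e_l<\varepsilon$, and $m^{\{l\}}$ is the cheapest configuration that uses $a_i$ for $i\in D_l$. □

### 2.1 The number of configurations in a window

To pass from $\varepsilon$ to $M$ we need the window to be well populated. Put $J_i=\sum_{C\ni i}(\max\psi_C-\min\psi_C)$. Call $i$ *mild* if $J_j\le J$ for $j=i$ and for all neighbors $j$ of $i$. A model is *regular* if:

- $G$ has maximum degree at most $\Delta$;
- at least $N/2$ variables are mild;
- every field has density at least $\phi_0>0$ on $[-J-2,J+2]$.

For regular models, the constants in $O(\cdot)$ depend only on $q,\Delta,J,\phi,\phi_0$. The models of the introduction are regular, however strong or frustrated their bounded interactions are. Put

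$$\rho=\frac{\phi_0^{\,q(\Delta+1)}}{2(\Delta^2+1)}.$$

*Counting lemma:*

(a) In every model (1), $\mathbb E|S_\varepsilon|\le e^{4\sqrt K}$.

(b) In a regular model, let $1\le k\le\rho N/2$ be an integer and let $\varepsilon=2k^2/(\rho N)$. Then $\mathbb P(|S_\varepsilon|<2^k)\le e^{-k/4}$.

*Proof:* (a) Identify a configuration with the set of literals it satisfies. A family of sets *shatters* $B$ if its intersections with $B$ include every subset of $B$. Pajor's form of the Sauer–Shelah lemma [12] states that a finite family has at most as many members as there are sets that it shatters.

Fix a set $B$ of $t$ literals and condition on the other fields. We may assume that each pattern $c\in\{0,1\}^B$ is realized by some configuration, since otherwise $B$ cannot be shattered. The best score $W(c)$ with pattern $c$ is a constant plus $\langle c,h_B\rangle$. If $S_\varepsilon$ shatters $B$, then $|W(c)-W(\mathbf 1-c)|<\varepsilon$ for every $c$.

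Suppose that two vectors $h_B,h'_B$ both satisfy these inequalities. Taking $c$ to indicate the coordinates where $h_B>h_B'$ gives $\|h_B-h_B'\|_1<2\varepsilon$. All such vectors therefore lie in an $\ell_1$ ball of volume $(4\varepsilon)^t/t!$. Hence

$$\mathbb E|S_\varepsilon|\le\sum_{t\ge0}\binom{qN}{t}\frac{(4\phi\varepsilon)^t}{t!}\le\sum_{t\ge0}\frac{(4K)^t}{(t!)^2}\le e^{4\sqrt K}.$$

(b) Greedily choose at least $N/(2(\Delta^2+1))$ mild variables with disjoint closed neighborhoods. Put $\eta=2k/(\rho N)\le1$. For a chosen $i$, let $w_i(a)$ be the change in $\sum_{C\ni i}\psi_C$ when $i$ moves from state $1$ to state $a$ while all its neighbors are in state $1$. Then $|w_i(a)|\le J$. Put $\ell(a)=w_i(a)+h_i(a)$, and call $i$ *loose* if:

- every neighbor $j$ has $h_j(1)\in(J+1,J+2)$ and $h_j(b)\in(0,1)$ for $b\ne1$;
- $\ell(1)\in(0,1)$, $\ell(2)\in(\ell(1)-\eta,\ell(1))$, and $\ell(a)\in(-2,-1)$ for $a\ge3$.

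These events are independent for different chosen variables. Since $\phi_0<1$, each has probability at least $\phi_0^{q(\Delta+1)}\eta$. The expected number of loose variables is thus at least $\rho N\eta=2k$. By the Chernoff bound, there are at least $k$ of them with probability at least $1-e^{-k/4}$.

The first condition forces $m_1(j)=1$ at every neighbor of a loose $i$. The second then gives $m_1(i)=1$, and changing $i$ to state $2$ costs less than $\eta$. Loose variables are not adjacent, so $k$ of them give $2^k$ configurations of cost less than $k\eta=\varepsilon$. □

The loose variables serve only to bound the cost of $m_M$. The actual droplets need not be single variables, and we still have to find them.

### 2.2 A new algorithm: Anchor and Repel

We begin with a small illustration. Suppose that in a chain of five binary variables $m_1=00000$, and that for $\varepsilon=.05$ the droplets are $\{1,2\}$ and $\{5\}$, with costs $.01$ and $.02$. The single assignment $11001$ displays both. We can split it into its two connected pieces, evaluate each, and output $00000,\ 11000,\ 00001,\ 11001$.

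To obtain such an assignment, we pay a reward of $\varepsilon$ for every variable that leaves its MAP value. Every droplet then becomes profitable. The danger is that a large rearrangement also becomes profitable and covers some droplets. We prevent this by locking a few random variables, the *anchors*, to their MAP values. Below, $d$ denotes Hamming distance.

**The Anchor and Repel (AR) algorithm with window $\varepsilon$:**

- *First computation.* Find $m_1$.
- *Anchors.* Put each variable in a set $R$ independently with probability $\delta=\min(1,7\phi\varepsilon\sqrt\Lambda)$.
- *Second computation.* Find
$$z=\arg\max\{F(x)+\varepsilon\,d(x,m_1)\ :\ x(i)=m_1(i)\text{ for all }i\in R\}.\tag{3}$$
- *Decoding.* Split $\{i:z(i)\ne m_1(i)\}$ into connected components. For each component, calculate the cost of changing $m_1$ to $z$ on that component alone, and discard it if this cost is at least $\varepsilon$. Output the subsets of the remaining components, applied to $m_1$, in increasing order of total cost. Stop when the total reaches $\varepsilon$, or when enough configurations have been output.

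Problem (3) differs from the original problem only in its unary potentials.

Decoding needs no inference. The costs are found in one pass over the factors, and the subsets are listed by the usual best-first enumeration. Sort the components by cost, output the empty set, and start a heap from $\{1\}$. A set $I$ with largest element $l$ has successors $I\cup\{l+1\}$ and $(I\setminus\{l\})\cup\{l+1\}$, provided component $l+1$ exists. The first $M$ outputs take $O(N\log N+M\log M)$ operations, each output being described by at most two changes of components to an earlier one.

Say that an assignment $z$ *displays the droplets* if it agrees with $m^{\{l\}}$ on $D_l\cup\partial D_l$ for every $l$.

*Claim 1:* If every member of $S_\varepsilon$ is compatible and $z$ displays the droplets, then decoding lists exactly $S_\varepsilon$, in order.

*Proof:* Each $D_l$ is one of the components, and it is retained because $e_l<\varepsilon$. Any other component is disjoint from $A$. Applying it to $m_1$ therefore gives an assignment outside $S_\varepsilon$, so it is discarded. Now use part (b) of the droplet lemma. □

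It remains to show that the solution of (3) displays the droplets. The total reward can be as large as $N\varepsilon$. The next lemma shows that, with anchors, the best score in any fixed set of configurations gains much less. It allows the reference configuration to depend on the fields, as $m_1$ does.

*Anchor lemma:* Let $\mathcal A,\mathcal B$ be fixed nonempty sets of configurations, and let $x$ maximize $F$ on $\mathcal A$. Define

$$U=\max\{F(w)+\varepsilon\,d(w,x):w\in\mathcal B,\ w=x\text{ on }R\}-\max_{w\in\mathcal B}F(w),$$

where an empty maximum is $-\infty$. Writing $U_+=\max(U,0)$, we have

$$\mathbb EU_+\le\frac\varepsilon\delta(1+2K).$$

*Proof:* We first replace the anchors by penalties. Let $\xi_i=\varepsilon-(2\varepsilon/\delta)\mathbf 1[i\in R]$. These variables are independent, with mean $-\varepsilon$ and variance at most $V=4\varepsilon^2/\delta$. For $t\in\mathbb R^N$ put

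$$\Phi(t)=\max_{w\in\mathcal B}\Big[F(w)+\sum_{i:w(i)\ne x(i)}t_i\Big].\tag{4}$$

Since $\xi_i=\varepsilon$ outside $R$, we have $U\le\Phi(\xi)-\max_{\mathcal B}F$. Let $w^*$ attain the maximum in $\Phi(-\varepsilon\mathbf 1)$. It depends on the fields but not on $R$. Put

$$Y=\sum_{i:w^*(i)\ne x(i)}\xi_i,\qquad X=\Phi(\xi)-F(w^*)-Y\ge0.$$

Then $U_+\le X+Y_+$, and we bound the two terms separately.

Condition on the fields and let $s=d(w^*,x)$. If $s=0$ then $Y=0$. Otherwise $Y=Z-s\varepsilon$, where $Z$ has mean zero and variance at most $sV$. The inequality $(Z-\mu)_+\le Z^2/(4\mu)$, valid for $\mu>0$, gives

$$\mathbb EY_+\le\frac V{4\varepsilon}=\frac\varepsilon\delta.\tag{5}$$

The conditional mean of $F(w^*)+Y$ is $\Phi(-\varepsilon\mathbf 1)$, so $\mathbb EX=\mathbb E[\Phi(\xi)-\Phi(-\varepsilon\mathbf 1)]$. As in Lindeberg's method, we change one coordinate at a time. Let $t^i=(\xi_1,\dots,\xi_i,-\varepsilon,\dots,-\varepsilon)$ and fix $i\ge 1$. Let $P$ and $Q$ be the maxima of the bracket in (4) at $t^{i-1}$, taken over $w(i)=x(i)$ and over $w(i)\ne x(i)$ respectively. Then

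$$\Phi(t^i)-\Phi(t^{i-1})=\max(P,Q+\zeta)-\max(P,Q),$$

where $\zeta=\xi_i+\varepsilon$ has mean zero and is independent of $(P,Q)$. Averaging over $\zeta$ gives $\kappa(Q-P)$, where

$$\kappa(y)=\mathbb E(y+\zeta)_+-y_+ .$$

If $P$ or $Q$ is $-\infty$ the average is zero, so we set $\kappa(\pm\infty)=0$. For fixed $\zeta$, the function $y\mapsto(y+\zeta)_+-y_+-\zeta\mathbf 1[y>0]$ is nonnegative and has integral $\zeta^2/2$. Therefore $\kappa\ge0$ and $\int\kappa\le V/2$.

For each state $a$ that variable $i$ takes in $\mathcal A$, let $x^a$ be the best member of $\mathcal A$ with that state. Define $P^a,Q^a$ as above, with $x^a$ in place of $x$. None of $x^a$, $Q^a$ and $P^a-h_i(a)$ depends on $h_i(a)$. Integrating over this one field gives

$$\mathbb E\,\kappa(Q^a-P^a)\le\phi V/2.$$

Since $x=x^a$ for $a=x(i)$, and $\kappa\ge0$, we have $\kappa(Q-P)\le\sum_a\kappa(Q^a-P^a)$. Summing over $a$ and $i$,

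$$\mathbb EX\le Nq\phi V/2=2K\varepsilon/\delta.$$

Together with (5), this proves the lemma. □

*Claim 2:* In every model (1), and for every $\varepsilon>0$, AR lists exactly $S_\varepsilon$, in order, with probability at least

$$1-14\,\phi\varepsilon\sqrt\Lambda\,(1+K).$$

*Proof:* We may assume $\delta=7\phi\varepsilon\sqrt\Lambda<1$, since otherwise the bound is trivial. We exclude three events.

*Some member of $S_\varepsilon$ is incompatible.* By (2), this has probability at most $24\Lambda\phi^2\varepsilon^2$.

*An anchor lies in $A$.* If $i\in A$, then for some $a$ the difference $\max_{x(i)\ne a}F-\max_{x(i)=a}F$ lies in $(0,\varepsilon)$. Given the other fields, this difference is a constant minus $h_i(a)$. Hence $\mathbb E|A|\le Nq\phi\varepsilon=K$, and the event has probability at most $K\delta$.

*The solution $z$ of (3) is incompatible.* In this case a local pair $\{u,v\}$ puts $m_1$, some member of $S_\varepsilon$, and $z$ in distinct classes $c_0,c_1,c_2$. Thus $W(c_0)=F(m_1)$ and $0\le W(c_0)-W(c_1)<\varepsilon$. Let $U$ be the variable of the anchor lemma for $\mathcal A=c_0$ and $\mathcal B=c_2$. On this event its reference configuration is $m_1$. Since $m_1$ is admissible in (3), we have $F(z)+\varepsilon d(z,m_1)\ge F(m_1)$, and so

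$$0\le W(c_0)-W(c_2)\le U_+.$$

For a fixed pair and fixed classes, $U$ does not depend on $h_u,h_v$. Indeed, changing these fields adds a constant to $F$ on each class. This leaves the maximizer in $c_0$ unchanged and shifts both terms of $U$ equally. We may therefore apply the three-class lemma with $T=U_+$. A union bound over pairs and triples of classes shows that the event has probability at most $24\Lambda\phi^2\varepsilon^2(1+2K)/\delta$.

The three probabilities sum to at most

$$K\delta+48\Lambda\phi^2\varepsilon^2(1+K)/\delta\le14\phi\varepsilon\sqrt\Lambda(1+K).$$

Suppose that none of the events occurs. By the droplet lemma, $z$ agrees on $D_l\cup\partial D_l$ with $m_1$ or with $m^{\{l\}}$. In the first case, change $z$ to $m^{\{l\}}$ on $D_l$. This respects the anchors. Every clique that meets $D_l$ lies in $D_l\cup\partial D_l$, so the objective in (3) increases by $\varepsilon|D_l|-e_l>0$, a contradiction. Thus $z$ displays the droplets, and claim 1 applies. □

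*Claim 3:* Consider a regular model with at least $M$ configurations, and put

$$L=\ln(MN),\qquad k=\lceil4L\rceil,\qquad\varepsilon=\frac{2k^2}{\rho N}.\tag{6}$$

Using two exact MAP computations, AR outputs $m_1,\dots,m_M$ with probability $1-O(L^4/\sqrt N)$.

*Proof:* If $k>\rho N/2$, the bound is trivial for a large enough constant. Otherwise the counting lemma gives $|S_\varepsilon|\ge2^k\ge M$, except with probability $1/(MN)$. We have $\Lambda=O(N)$, $\varepsilon=O(L^2/N)$ and $K=O(L^2)$. Substitute these in claim 2. □

For example, in a regular binary model with attractive pairwise potentials, both computations are minimum-cut problems [8]. When $\log M=o(N^{1/8})$, the top $M$ configurations are thus found with high probability by *two minimum cuts*, in place of the $O(MN)$ used by Lawler's method.

Claim 3 also applies to solvers that sometimes fail. Outside its exceptional event, the list is exact whenever the solver returns the optimum on both calls. In particular, one can use tree-reweighted message passing, which certifies the optimum when its trees agree [18].

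## 3 Exact MPCs from one table of approximate max-marginals

We now replace the second computation by a table $g$ that estimates $\mathsf{gap}$. For $\gamma\ge0$, call $g$ *$\gamma$-accurate* if, for all $(i,a)$,

$$\mathsf{gap}(i,a)<\varepsilon\ \Longrightarrow\ g(i,a)<\varepsilon+\gamma,\qquad g(i,a)<\varepsilon+\gamma\ \Longrightarrow\ \mathsf{gap}(i,a)<\varepsilon+2\gamma.\tag{7}$$

An additive error of at most $\gamma$ suffices, but (7) also permits large errors in the large gaps. With max-product beliefs one would take $g(i,a)=\ln\big(\max_b\mathsf{BEL}(i,b)/\mathsf{BEL}(i,a)\big)$.

The algorithm is given the model, the exact $m_1$, the table $g$ and the bound $\gamma$. It *marks* every $(i,a)$ with $a\ne m_1(i)$ and $g(i,a)<\varepsilon+\gamma$. It sets $z(i)$ to any marked value of $i$, or to $m_1(i)$ if there is none. It then decodes $z$ as in section 2.2.

*Claim 4:* In every model (1), with probability at least $1-24\Lambda\phi^2\varepsilon(\varepsilon+2\gamma)$, this algorithm lists exactly $S_\varepsilon$, in order, for every $\gamma$-accurate table. In a regular model with at least $M$ configurations and with $\varepsilon$ as in (6), it outputs $m_1,\dots,m_M$ with probability

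$$1-O(L^4/N+\gamma L^2).$$

For the exact table these bounds hold with $\gamma=0$, and the algorithm needs only $G$, $\varepsilon$ and the table.

*Proof:* Put $\tau=\varepsilon+2\gamma$. By (2), with the stated probability every member of $S_\tau$ is compatible. This event does not involve $g$, and on it the droplet lemma applies because $S_\varepsilon\subseteq S_\tau$.

If $(i,a)$ is marked, then by (7) some $w\in S_\tau$ has $w(i)=a$. Apply part (a) of the droplet lemma to $w$. It follows that no variable of $\partial D_l$ has a marked value, and that the only value of $i\in D_l$ that can be marked is $a_i$. By part (c) and (7), this value is marked. So $z$ displays the droplets, and claim 1 applies.

The bound for regular models follows from the counting lemma as in claim 3. In the exact table, $m_1(i)$ is the state with gap zero, and the droplet costs are $e_l=\mathsf{gap}(i,a_i)$. The potentials are then not needed. □

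The errors in $g$ may be chosen by an adversary who knows the fields. They may also be far larger than the differences that have to be resolved. In a regular model, consecutive costs among the top $M$ typically differ by $O(L^2/(NM))$ on average, while claim 4 tolerates errors of size $o(1/L^2)$. The table is used only to locate the droplets, and their order comes from the potentials.

Finally, we show that the range of $M$ for a single exact table cannot be extended.

*Claim 5:* For even $N$ there is a regular binary model of degree one, with standard Gaussian fields, that has the following property. If $M\le2^N$ and $\ln M/N^{1/4}\to\infty$, then every procedure that sees only $G$, the $\psi_C$ and the exact table of MMs outputs the ordered list $m_1,\dots,m_M$ with probability tending to zero.

*Proof:* Let $G$ consist of $N/2$ disjoint edges, with states $\pm1$ and $\psi_{ij}=x(i)x(j)$. Put $b_i=(h_i(+1)-h_i(-1))/2$. On an edge $ij$, the variables $s=b_i+b_j$ and $t=b_i-b_j$ are independent standard Gaussians. Up to a common constant, the patterns $++,\ --,\ +-,\ -+$ have scores

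$$1+s,\qquad1-s,\qquad-1+t,\qquad-1-t.$$

For $\varepsilon\le1$, call the edge *ambiguous* if $0<s<\varepsilon/4$ and $2-\varepsilon/2<|t|<2-\varepsilon/4$. Edges are ambiguous independently, each with probability at least $c\varepsilon^2$ for an absolute constant $c>0$. On an ambiguous edge the two best patterns are $++$ and $--$. The third has cost less than $\varepsilon$, and it is $+-$ or $-+$ according to the sign of $t$.

Condition on all the $s$, all the $|t|$, and the signs of $t$ on the edges that are not ambiguous. If there are $n$ ambiguous edges, their signs remain independent and uniform. These signs affect neither $m_1$, nor the partition function, nor $|S_\varepsilon|$. They do not affect the MMs either, since on an ambiguous edge every maximum that defines an MM is attained at $++$ or $--$.

If $|S_\varepsilon|\le M$, however, the ordered list determines all $n$ signs. For each ambiguous edge, the list contains $m_1$ with that edge changed to its third pattern, and this configuration precedes the one with the fourth pattern. The success probability is therefore at most

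$$\mathbb P(|S_\varepsilon|>M)+\mathbb E\,2^{-n}\le\frac{e^{4\sqrt K}}M+e^{-cN\varepsilon^2/4},$$

where we used part (a) of the counting lemma. Take $\varepsilon=\min(1,c'\ln^2M/N)$, with $c'$ small enough that $4\sqrt K\le\frac12\ln M$. Then $N\varepsilon^2\to\infty$, and both terms tend to zero. □

## 4 Discussion

The standard MPCs algorithms perform new inference for each new configuration. We have shown that in regular models with random fields this is unnecessary with high probability. Two MAP computations suffice for $\log M=o(N^{1/8})$, and the first of BMMF's $2M$ tables suffices for $\log M=o(N^{1/4})$. The proofs use no correlation decay and no assumed bound on the size of droplets. Such assumptions would be hard to justify: in the zero-field spin glass, for instance, the expected size of a critical droplet grows with the system [4].

Claim 4 gives a version of the guarantee that Yanover and Weiss hoped for, with an exact list in place of an approximate one. It concerns a different decoding rule from BMMF, and it assumes a correct $m_1$ and a table satisfying (7). We have not proved that loopy BP supplies these in any particular model.

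The statements in terms of $M$ are asymptotic. The constant $\rho$ is very small when the interactions are strong compared with the fields, and we report no experiments. The statements in terms of $\varepsilon$ do not involve $\rho$ and allow arbitrary interactions, including hard constraints. Neither algorithm certifies its output on a given instance.

We do not know whether the exponent $1/8$ for two MAP computations is optimal. Beyond $\log M\approx N^{1/4}$, droplets can overlap, and it would be interesting to know whether a number of MAP computations polynomial in $\log M$ still suffices there.

## References

[1] D. Batra. An efficient message-passing algorithm for the M-best MAP problem. In *Proceedings UAI*, 2012.

[2] D. Batra, P. Yadollahpour, A. Guzman-Rivera, and G. Shakhnarovich. Diverse M-best solutions in Markov random fields. In *Proceedings ECCV*, 2012.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. In *Proceedings STOC*, 2004.

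[4] S. Chatterjee. Spin glass phase at zero temperature in the Edwards–Anderson model. arXiv:2301.04112.

[5] D. S. Fisher and D. A. Huse. Ordered phase of short-range Ising spin-glasses. *Physical Review Letters*, 56:1601–1604, 1986.

[6] N. Flerova, R. Marinescu, and R. Dechter. Searching for the M best solutions in graphical models. *JAIR*, 55:889–952, 2016.

[7] M. Fromer and A. Globerson. An LP view of the M-best MAP problem. In *Proceedings NIPS*, 2009.

[8] D. M. Greig, B. T. Porteous, and A. H. Seheult. Exact maximum a posteriori estimation for binary images. *Journal of the Royal Statistical Society B*, 51:271–279, 1989.

[9] E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18:401–405, 1972.

[10] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

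[11] D. Nilsson. An efficient algorithm for finding the M most probable configurations in probabilistic expert systems. *Statistics and Computing*, 8:159–173, 1998.

[12] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[13] M. Palassini and A. P. Young. Nature of the spin glass state. *Physical Review Letters*, 85:3017–3020, 2000.

[14] M. Picco, F. Ritort, and M. Sales. Statistics of lowest droplets in two-dimensional Gaussian Ising spin glasses. arXiv:cond-mat/0210576.

[15] K. Pillutla, V. Roulet, S. M. Kakade, and Z. Harchaoui. A smoother way to train structured prediction models. arXiv:1902.03228.

[16] M. M. Rams, M. Mohseni, and B. Gardas. Spin-glass droplets learning and approximate optimization with tensor networks. arXiv:1811.06518.

[17] H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. In *Proceedings FOCS*, 2009.

[18] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky. MAP estimation via agreement on trees: message-passing and linear programming. *IEEE Transactions on Information Theory*, 51:3697–3717, 2005.

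[19] C. Yanover and Y. Weiss. Finding the M most probable configurations using loopy belief propagation. In *Proceedings NIPS*, 2003.
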